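# THE SMOOTHNESS GAP OF VARIATIONAL QUANTUM MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum Natural Gradient (QNG) is run with a regularized metric $g+\epsilon I$, in which the energy is known to be geodesically smooth with a constant of order $\epsilon^{-2}$. We ask how much smoothness is really lost as the regularizer is removed, and find all possible answers for circuits with periodic gates. The optimal constant is asymptotic to $c\,\epsilon^{-\alpha}$, and the exponents that occur are exactly $0$ and the rational numbers in $[1/2,1]$. The exponent is $0$ precisely when $g$ has constant rank. For circuits of Clifford gates and Pauli rotations the gap is explicit: either the metric is constant, or some Pauli observable has smoothness constant at least $2/\sqrt\epsilon$. Commuting strata never exceed exponent $1/2$, whereas MaxCut QAOA with at least two layers has exponent $1$ on every graph with an edge. On QAOA, stratified QNG therefore descends with steps of order $\sqrt\epsilon$ at any depth, while monotone descent of full QNG requires steps of order at most $\epsilon/\text{depth}$, even along exact geodesics.

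## 1 INTRODUCTION

A variational quantum algorithm minimizes an energy over the states prepared by a parameterized circuit. QNG (Stokes et al., 2020) measures each update in the Fubini–Study metric $g$ pulled back to the parameters. This matrix is often singular, and the points where it loses rank obstruct convergence proofs (Wiedmann et al., 2025). The usual remedy is to replace it by $g+\epsilon I$.

Anonymous (2027) treats $g+\epsilon I$ as a Riemannian metric and proves that the energy is geodesically smooth. With $P$ generators and an observable of unit norm, the constant is $4P/\epsilon+18P^3/\epsilon^2$. That work also shows that blocks of commuting gates are flat, and applies the same constant to Dually Flat Stratified QNG (DFS-QNG), which updates one such block at a time. However, the geometry of the states is recovered only as $\epsilon\to0$, where these guarantees disappear. *At which rates can geodesic smoothness deteriorate in this limit, and which circuits keep it?*

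Related analyses do not settle this. Naved et al. (2026) prove convergence of a block-local QNG for steps proportional to the regularizer. Cayci (2024) studies Gauss–Newton dynamics near points where the Jacobian has full rank. Shirodkar (2026) computes how the curvature of a Fisher metric diverges along paths into its singular set. Haug & Kim (2021) argue, in a Gaussian approximation to the fidelity, that the preconditioner $g^{-\beta}$ needs no regularization when $\beta\le1/2$.

**Contributions.**

First, we sharpen the smoothness bound from order $P^3/\epsilon^2$ to order $P/\epsilon$, and show that QAOA attains it (Theorem 1).

Second, we classify the rates of deterioration (Theorem 2). No exponent lies strictly between $0$ and $1/2$, and every rational exponent from $1/2$ to $1$ occurs. This is the main result.

Third, we prove that a Pauli circuit, however overparameterized, remains smooth only if its metric is constant. Every other Pauli circuit obeys one lower bound, independent of its size (Theorem 3).

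Fourth, we find the optimal smoothness bound for a commuting stratum (Theorem 4). It separates DFS-QNG from full QNG under every retraction.

## 2 GEOMETRIC SETUP

### 2.1 Periodic Circuits and the Regularized Metric

**Definition 1 (Periodic Ansatz).** *A periodic ansatz prepares*
$$|\psi(\theta)\rangle=W_Pe^{-i\theta_PG_P}\cdots W_1e^{-i\theta_1G_1}|\psi_0\rangle ,$$
*where the $W_j$ are fixed unitaries and the $G_j$ are Hermitian with integer eigenvalues. Its parameter space is the torus $\mathcal M=(\mathbb R/2\pi\mathbb Z)^P$.*

Hardware-efficient circuits and MaxCut QAOA are of this form. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the trace norm, and $\gamma^2=\sum_j\|G_j\|^2$.

Give the space $\mathbb H$ of Hermitian matrices the inner product $\langle A,B\rangle=\frac12\operatorname{tr}AB$ and its norm $|\cdot|$. Let $\rho=|\psi\rangle\langle\psi|$, and let $J=d\rho$ be its Jacobian. The pullback Fubini–Study metric is $g=J^\top J$. The regularized metric $g^{(\epsilon)}=g+\epsilon I$ thus has norm
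$$|u|_\epsilon^2=|Ju|^2+\epsilon|u|^2 .$$

### 2.2 Smoothness Constants and Safe Steps

An observable $O$ defines the energy $\mathcal L=\operatorname{tr}(O\rho)$. Gradients and covariant Hessians are taken with respect to $g^{(\epsilon)}$.

**Definition 2 (Optimal Smoothness Constant).**
$$\mathsf L(\epsilon;O)=\max_{\theta\in\mathcal M}\ \max_{|u|_\epsilon=1}|\operatorname{Hess}\mathcal L(u,u)|,\qquad \mathsf L(\epsilon)=\max_{\|O\|\le1}\mathsf L(\epsilon;O).$$

A retraction is a smooth map $(\theta,v)\mapsto R_\theta(v)=\theta+v+\mathcal O(|v|^2)$. Examples are the Euler step of standard QNG and the exponential map. We call a step size $\eta$ *safe* if the update $\theta\mapsto R_\theta(-\eta\operatorname{grad}\mathcal L)$ does not raise the energy from any starting point. For the exponential map, $\eta=1/\mathsf L(\epsilon;O)$ is safe, and the average squared gradient norm over $T$ steps is at most $2\mathsf L(\epsilon;O)\Delta/T$ (Boumal, 2023). Here $\Delta$ is the initial energy minus the minimum of $\mathcal L$.

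## 3 THE SMOOTHNESS EXPONENT OF A CIRCUIT

This section first determines the worst case and then describes every case.

### 3.1 Sharp Geodesic Smoothness

For a simple graph with $n$ vertices and edge set $E\neq\emptyset$, put $C=\sum_{\{a,b\}\in E}Z_aZ_b$ and $M=\sum_aX_a$. QAOA (Farhi et al., 2014) applies $p$ layers $e^{-i\beta_jM}e^{-i\phi_jC}$ to $|+\rangle^{\otimes n}$ and minimizes the expectation of $C$.

**Theorem 1 (Sharp Geodesic Smoothness).**

*(i) Every ansatz satisfies $\mathsf L(\epsilon)\le4\max\{1,\gamma^2/\epsilon\}$.*

*(ii) For QAOA with $p\ge 2$ even, $\mathsf L(\epsilon;C)\ge 2|E|p/\epsilon$, and no step $\eta>\epsilon/(|E|p)$ is safe for any retraction. For odd $p\ge3$, the same holds with $p-1$ in place of $p$.*

The proof is in Appendix A. Part (i) removes the entire $\epsilon^{-2}$ term from Theorem 1 of Anonymous (2027). For a single edge, even $p$ and $\epsilon\le1$, the two parts give $2p/\epsilon\le\mathsf L(\epsilon)\le20p/\epsilon$. The dependence on both depth and regularization is therefore optimal.

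### 3.2 The Gap and the Spectrum of Exponents

**Theorem 2 (Smoothness Gap).** *For every periodic ansatz with nonconstant $\rho$, there are $c>0$ and a rational number $\alpha$ such that*
$$\mathsf L(\epsilon)\sim c\,\epsilon^{-\alpha}\qquad(\epsilon\to0).$$
*Moreover, $\mathsf L(\epsilon;O)=\Theta(\epsilon^{-\alpha})$ for all $O$ outside a proper linear subspace of $\mathbb H$.*

*(i) If $g$ has constant rank, then $\alpha=0$.*

*(ii) Otherwise, $1/2\le\alpha\le1$.*

*(iii) Every rational number in $[1/2,1]$ is the exponent of some periodic ansatz.*

The proof is in Appendices B and C. Redundant parameters alone cost nothing in the exponent. Any change of rank, however gradual, costs at least $\epsilon^{-1/2}$.

The gap is a global effect. The map $(x,y)\mapsto(y,xy^2)$ on the square $[-1,1]^2$ changes rank, yet Lemma 1 below bounds its Hessians by $\mathcal O(1+\sup_y|y|/(y^2+\sqrt\epsilon))=\mathcal O(\epsilon^{-1/4})$. On a torus, such slow growth would produce a compact fiber on which a smooth function has no critical point. The classical fact that totally geodesic maps have constant rank (Vilms, 1970) is a qualitative relative of this statement.

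The proof of the gap does not use purity of the state. The same alternative, bounded or $\Omega(\epsilon^{-1/2})$, therefore holds for noisy circuits with the Hilbert–Schmidt metric.

## 4 RIGIDITY OF PAULI CIRCUITS

Theorem 2 gives no value for $c$, and a large Hessian need not make a step unsafe. Both issues can be resolved for the most common gate set.

**Setup.** A *Pauli circuit* is a periodic ansatz in which $|\psi_0\rangle$ is a stabilizer state, each $W_j$ is Clifford, and each $G_j$ is a signed Pauli string. A *Clifford point* is a parameter vector in $(\frac\pi4\mathbb Z)^P$.

**Theorem 3 (Rigidity of Pauli Circuits).** *Every Pauli circuit satisfies exactly one of the following.*

*(i) The matrix $g$ is independent of $\theta$, and $\mathsf L(\epsilon)\le4\operatorname{rank}g$ for all $\epsilon>0$.*

*(ii) There are a signed Pauli string $O$ and a Clifford point, critical for its energy, at which the Hessian has an eigenvalue at least $2/\sqrt\epsilon$ for every $\epsilon\le1$. For this observable, no step $\eta>\sqrt\epsilon$ is safe for any retraction.*

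*In particular, the metric of a Pauli circuit has constant rank only if it is constant.*

The proof is in Appendix D. It starts from two known facts. Expectation values are sinusoidal in each angle (Ostaszewski et al., 2021). Tangent vectors at Clifford points are basis vectors up to phase, which Seksaria et al. (2026) use to count the rank of $g$. The new difficulty is overparameterization: when two gates become aligned, a third may supply the lost direction. We show that there is always an alignment that no gate repairs.

Theorem 3 is a converse to the flatness principle behind DFS-QNG. Among Pauli circuits, a constant metric is the only way to obtain smoothness uniformly in $\epsilon$. Commutativity is not necessary, since case (i) contains circuits with any prescribed pattern of anticommutation (Appendix D.4).

## 5 DFS-QNG ATTAINS THE LOWER EDGE OF THE GAP

A *stratum* $\pi$ is a run of consecutive rotations with commuting generators and no fixed gates between them. When the other parameters are frozen, its metric block $g_\pi$ is constant (Anonymous, 2027, Proposition 1). Its covariant Hessian is then the ordinary one, so its optimal smoothness constant is
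$$\mathsf L_\pi(\epsilon)=\max\big\{|\partial_u^2\mathcal L(\theta)| : \theta\in\mathcal M,\ \|O\|\le1,\ \operatorname{supp}u\subseteq\pi,\ |u|_\epsilon=1\big\}.$$
One epoch of DFS-QNG visits the strata in turn and subtracts $\eta\operatorname{grad}_\pi\mathcal L$, where $\operatorname{grad}_\pi\mathcal L=(g_\pi+\epsilon I)^{-1}\nabla_\pi\mathcal L$ is evaluated at the current point. Put $\gamma_\pi^2=\sum_{j\in\pi}\|G_j\|^2$ and $\gamma_*=\max_\pi\gamma_\pi$.

**Theorem 4 (Square-Root Law for Strata).**

*(i) $\mathsf L_\pi(\epsilon)\le2\gamma_\pi/\sqrt\epsilon$. For each stratum size, some Pauli circuit attains equality for all $\epsilon\le1$.*

*(ii) As $\epsilon\to0$, $\mathsf L_\pi$ stays bounded if $\ker g_\pi$ is independent of $\theta$, and is $\Theta(\epsilon^{-1/2})$ otherwise.*

*(iii) With $\eta=\sqrt\epsilon/(2\gamma_*\|O\|)$, DFS-QNG never raises the energy, and over $T$ epochs*
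$$\frac1T\sum_{\text{epochs}}\sum_\pi|\operatorname{grad}_\pi\mathcal L|_\epsilon^2\le\frac{4\gamma_*\|O\|\Delta}{T\sqrt\epsilon}.$$

The proof is in Appendix E.

**Comparison with prior guarantees.** For strata of at most $l$ Pauli rotations, part (iii) replaces the factor $P^3/\epsilon^2$ in Theorem 3 of Anonymous (2027) by $\sqrt{l/\epsilon}$, with the same measure of stationarity. The standard argument from Euclidean smoothness, used by Naved et al. (2026), permits only steps of order $\epsilon$.

On QAOA, DFS-QNG can take the step $\sqrt\epsilon/(2|E|\max\{|E|,n\})$ at every depth. Safe steps for full QNG are $\mathcal O(\epsilon/(|E|p))$. This limit applies to the exponential map too, so the advantage persists when full QNG has no retraction error.

## 6 LIMITATIONS AND CONCLUSION

Removing the regularizer either preserves geodesic smoothness or degrades it at a rational rate between $\epsilon^{-1/2}$ and $\epsilon^{-1}$. The rank of the metric decides which happens. QAOA lies at the worst end of this interval, and commuting strata never go beyond its best end.

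Our constants are worst-case over parameters. The step-size restrictions concern descent from every starting point and are not lower bounds on typical iteration counts. Theorem 4(iii) controls block gradients, which can be much smaller than the full natural gradient. The gap proof needs compactness, so generators with incommensurate spectra remain open. We also do not know whether a Pauli circuit can have an exponent strictly between $1/2$ and $1$.

# APPENDIX

## A SHARP HESSIAN BOUNDS

### A.1 Useful Lemmas

The regularized metric is induced by the graph $\theta\mapsto(\rho(\theta),\sqrt\epsilon\,\theta)$, a viewpoint on damping due to Transtrum et al. (2011). It gives an exact formula for the Hessian.

**Lemma 1 (Hessian Identity).** *Let $\rho$ be any smooth map into a Euclidean space, let $f_a=\langle a,\rho\rangle$, and put $S=J(g+\epsilon I)^{-1}J^\top$. Then*
$$\operatorname{Hess}f_a(u,u)=\langle a,(I-S)\,\partial_u^2\rho\rangle .$$
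*The operator $I-S=\epsilon(JJ^\top+\epsilon I)^{-1}$ is a contraction.*

*Proof.* The Christoffel symbols of the first kind are $\langle\partial_l\rho,\partial_j\partial_k\rho\rangle$, because $\epsilon I$ is constant. Hence $\Gamma(u,u)=(g+\epsilon I)^{-1}J^\top\partial_u^2\rho$. Substitute this into $\partial_u^2f_a-df_a(\Gamma(u,u))$. The formula for $I-S$ follows from a singular value decomposition of $J$. □

**Lemma 2 (Unsafe Steps).** *If the Hessian at a critical point $\theta_*$ has an eigenvalue $\lambda>0$ relative to $g^{(\epsilon)}$, then no $\eta>2/\lambda$ is safe for any retraction.*

*Proof.* Let $u$ be an eigenvector with $|u|_\epsilon=1$. The update sends $\theta_*+tu$ to $\theta_*+(1-\eta\lambda)tu+\mathcal O(t^2)$. The energy changes by $\frac12\lambda t^2[(1-\eta\lambda)^2-1]+\mathcal O(t^3)$, which is positive for small $t\ne0$. □

### A.2 Proof of Theorem 1

**Upper Bound.** Let $\tilde G_j$ be $G_j$ conjugated by all later gates. For $j\le k$,
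$$\partial_j\rho=-i[\tilde G_j,\rho],\qquad\partial_k\partial_j\rho=-[\tilde G_k,[\tilde G_j,\rho]].\tag{1}$$
Thus $B=\partial_u^2\rho$ satisfies
$$\|B\|_1\le4\Big(\sum_j|u_j|\,\|G_j\|\Big)^2\le4\gamma^2|u|^2.\tag{2}$$

Let $\mathcal T=\{|v\rangle\langle\psi|+|\psi\rangle\langle v| : v\perp\psi\}$. This space contains $\operatorname{Im}J$, and on it $\|\cdot\|_1=2|\cdot|$. Orthogonal projection onto $\mathcal T$ is $A\mapsto\frac12(A-RAR)$ with $R=2\rho-I$, so it does not increase the trace norm.

Write $Ju=|v\rangle\langle\psi|+|\psi\rangle\langle v|$ with $v\perp\psi$. Differentiating $\rho^2=\rho$ twice shows that the component of $B$ in $\mathcal T^\perp$ is
$$B^\perp=2|v\rangle\langle v|-2|Ju|^2\rho,\qquad \|B^\perp\|_1=4|Ju|^2.\tag{3}$$
The operator $I-S$ fixes $\mathcal T^\perp$ and contracts $\mathcal T$. Therefore $\|(I-S)B\|_1\le4|Ju|^2+4\gamma^2|u|^2$, and Lemma 1 gives (i).

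**QAOA.** Work at $\theta=0$, where $[M,\rho]=0$. All $\partial_{\beta_j}\rho$ vanish, and all $\partial_{\phi_j}\rho$ equal $-i[C,\rho]$. The energy is constant on each of the subspaces $\{\beta=0\}$ and $\{\phi=0\}$. Hence the origin is critical, and only mixed second derivatives can be nonzero.

The vector $|c\rangle=C|+\rangle^{\otimes n}$ has squared norm $|E|$ and satisfies $M|c\rangle=(n-4)|c\rangle$. Consequently
$$-[M,[C,\rho]]=4\big(|c\rangle\langle\psi|+|\psi\rangle\langle c|\big).$$
By (1), $\partial_{\beta_k}\partial_{\phi_j}\mathcal L$ equals $8|E|$ for $j\le k$ and $0$ for $j>k$.

Let $u$ have all $\beta$-components equal to $1$, its first $p/2$ $\phi$-components equal to $1$, and the others equal to $-1$. Then $Ju=0$ and $|u|_\epsilon^2=2p\epsilon$, while
$$\partial_u^2\mathcal L=16|E|\sum_{k=1}^p\min\{k,p-k\}=4|E|p^2.$$
So the Hessian has an eigenvalue at least $2|E|p/\epsilon$, and Lemma 2 applies. For odd $p$, let $u$ vanish on the last layer. □

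## B PROOF OF THE SMOOTHNESS GAP

In Sections B.1 and B.2, $\rho$ is any smooth map from the torus $\mathcal M$ to a finite-dimensional Euclidean space. Let $\Lambda(\epsilon)$ be the maximum of $|\operatorname{Hess}f_a(u,u)|$ over all points, all $|a|=1$ and all $|u|_\epsilon=1$. For a circuit, $\Lambda$ and $\mathsf L$ agree up to factors independent of $\epsilon$.

**Proposition 1.** *If $J$ has constant rank, then $\Lambda$ is bounded. Otherwise, $\liminf_{\epsilon\to0}\sqrt\epsilon\,\Lambda(\epsilon)>0$.*

### B.1 Constant Rank

By the constant rank theorem, $\mathcal M$ is covered by finitely many compact sets, near each of which $\rho=\iota\circ\varphi$ with $\varphi$ a submersion and $\iota$ an immersion. There,
$$\partial_u^2\rho=d^2\iota(d\varphi\,u,d\varphi\,u)+d\iota(\partial_u^2\varphi).$$
The first term is $\mathcal O(|Ju|^2)$. The second is $\mathcal O(|u|^2)$ and lies in $\operatorname{Im}J$. The nonzero singular values of $J$ are bounded below by compactness, so $I-S$ has norm $\mathcal O(\epsilon)$ on $\operatorname{Im}J$. Lemma 1 now gives $|\operatorname{Hess}f_a(u,u)|=\mathcal O(|u|_\epsilon^2)$. □

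### B.2 Varying Rank

Define
$$s_a^\epsilon=|\operatorname{grad}f_a|_\epsilon=\max_{u\ne0}\frac{\langle a,Ju\rangle}{|u|_\epsilon}.$$
This quantity is at most $|a|$ and does not decrease when $\epsilon$ decreases. It depends on $a$ only through $J^\top a$, and vanishes exactly when $J^\top a=0$. For $|a|=1$, the covariant derivative of $\operatorname{grad}f_a$ has norm at most $\Lambda(\epsilon)$. Hence $s_a^\epsilon$ is $\Lambda(\epsilon)$-Lipschitz with respect to $g^{(\epsilon)}$-length.

For a proper subspace $V$ of the target, let $\Psi$ be the orthogonal projection of $\rho$ to $V$, and put
$$s^\epsilon=\max\{s_a^\epsilon : a\perp V,\ |a|=1\}.$$
This function has the same Lipschitz bound.

**Lemma 3 (Paths in a Fiber).** *Consider a piecewise smooth path of Euclidean length at most $D$ on which $\Psi$ is constant. Suppose that $s^\epsilon\le1/2$ at its starting point and that $D\sqrt\epsilon\,\Lambda(\epsilon)<1/8$. Then $s^\epsilon$, and each $s_a^\epsilon$ with $|a|=1$, vary by at most $2D\sqrt\epsilon\,\Lambda(\epsilon)$ along the path.*

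*Proof.* The velocity $u$ satisfies $Ju\perp V$, so $|Ju|\le s^\epsilon|u|_\epsilon$. Therefore $(1-(s^\epsilon)^2)|u|_\epsilon^2\le\epsilon|u|^2$. As long as $s^\epsilon\le3/4$, this gives $|u|_\epsilon\le2\sqrt\epsilon|u|$.

If $s^\epsilon$ reached $3/4$, then up to the first such time it would have changed by at most $2D\sqrt\epsilon\,\Lambda(\epsilon)<1/4$, which is impossible. The whole path thus has $g^{(\epsilon)}$-length at most $2D\sqrt\epsilon$. □

Assume now that the rank varies, and that $\sqrt{\epsilon_i}\,\Lambda(\epsilon_i)\to0$ along a sequence $\epsilon_i\downarrow0$. Let $k$ be the minimum rank of $J$. The set where the rank equals $k$ is closed, nonempty and proper, so it is not open. Choose a point $\theta_0$ in it that is a limit of points of higher rank, and take $V=\operatorname{Im}J(\theta_0)$. Then $s^\epsilon(\theta_0)=0$ for every $\epsilon$.

**Step 1: A compact fiber.** Let $\Omega$ be the open set where $d\Psi$ maps onto $V$. Let $F$ be the connected component of $\theta_0$ in the manifold $\Omega\cap\{\Psi=\Psi(\theta_0)\}$.

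Join any $q\in F$ to $\theta_0$ by a path in $F$. Lemma 3 gives $s^{\epsilon_i}(q)\to0$. This nonnegative sequence is nondecreasing, so it is zero, and $\operatorname{Im}J(q)\subseteq V$.

The inclusion extends to $\overline F$ by continuity, and it is an equality because $k$ is the minimum rank. Hence $\overline F\subseteq\Omega$, which forces $\overline F=F$. So $F$ is compact, and $\operatorname{Im}J=V$ everywhere on it.

**Step 2: Nearby fibers.** Let $r$ be the projection of a tubular neighborhood onto $F$. The map $(r,\Psi)$ into $F\times V$ is injective on $F$ and has invertible differential there. By compactness, it is a diffeomorphism from a neighborhood of $F$ onto the product of $F$ and a ball.

Thus each $q$ near $\theta_0$ lies on a compact connected manifold $F_q\subset\Omega$ without boundary that is open in a level set of $\Psi$. These manifolds converge to $F$ as $q\to\theta_0$. After shrinking the ball, any two points of $F_q$ are joined within $F_q$ by a path of Euclidean length at most a fixed $D$.

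**Step 3: A fiber at the scale of the regularizer.** Every ball around $\theta_0$ contains a point $q$ of rank greater than $k$. At that point some $u$ has $0\ne Ju\perp V$, so $s^\epsilon(q)\ge|Ju|/|u|_\epsilon\to1$ as $\epsilon\to0$. By the intermediate value theorem, for all large $i$ the ball contains a point where $s^{\epsilon_i}=1/2$. We can therefore choose $q_i\to\theta_0$ and unit vectors $a_i\perp V$ with
$$s^{\epsilon_i}_{a_i}(q_i)=s^{\epsilon_i}(q_i)=1/2.$$
By Lemma 3, for large $i$,
$$s_{a_i}^{\epsilon_i}\ge1/4\quad\text{everywhere on }F_{q_i}.\tag{4}$$

**Step 4: A maximum on that fiber.** Let $q_i'$ maximize $f_{a_i}$ on $F_{q_i}$. The Lagrange multiplier rule gives $b_i\in V$ with
$$J(q_i')^\top a_i=J(q_i')^\top b_i .$$
At each point of the compact set $F$, the map $J^\top$ vanishes on $V^\perp$ and is injective on $V$. Since $\operatorname{dist}(q_i',F)\to0$, the left side tends to zero, and then so does $b_i$. Hence
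$$s_{a_i}^{\epsilon_i}(q_i')=s_{b_i}^{\epsilon_i}(q_i')\le|b_i|\to0.$$
This contradicts (4) and completes the proof of Proposition 1. □

### B.3 Existence of the Exponent

We use two standard facts (Bochnak et al., 1998). The maximum of a semialgebraic function over a semialgebraic family of sets is semialgebraic when it exists. A semialgebraic function on $(0,1)$ either vanishes near $0$ or is asymptotic to $c\,\epsilon^q$ with $c\ne0$ and $q\in\mathbb Q$.

The state and its derivatives are polynomials in the $\cos\theta_j$ and $\sin\theta_j$. By Lemma 1, $\mathsf L(\epsilon)$ and each $\mathsf L(\epsilon;O)$ are therefore semialgebraic.

Choose $\theta$ and $u$ with $Ju\ne0$, and take $O=\rho(\theta)$. Then $\theta$ is critical, and (3) gives $\partial_u^2\mathcal L=-2|Ju|^2$. Hence $\liminf_{\epsilon\to0}\mathsf L(\epsilon)\ge2$, so $\alpha$ exists and is nonnegative. Parts (i) and (ii) of Theorem 2 follow from Proposition 1 and Theorem 1(i).

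Finally, $O\mapsto\mathsf L(\epsilon;O)$ is a seminorm, so the observables with $\mathsf L(\epsilon;O)=o(\epsilon^{-\alpha})$ form a subspace. If it were all of $\mathbb H$, expanding in a basis would give $\mathsf L(\epsilon)=o(\epsilon^{-\alpha})$. It is therefore proper. For $O$ outside it, the power law for $\mathsf L(\epsilon;O)$ must have exponent $\alpha$. □

## C CIRCUITS WITH PRESCRIBED EXPONENT

We prove Theorem 2(iii). QAOA has exponent $1$, so it suffices to realize $1-a/(2b)$ for integers $1\le a\le b$.

**Construction.** Put $r(t)=(\cos t,\sin t)$. In $(\mathbb R^2)^{\otimes a}\oplus(\mathbb R^2)^{\otimes b}\oplus\mathbb R^3$, let
$$\chi(t)=2^{-1/2}\big(r(t)^{\otimes a}\oplus r(t)^{\otimes b}\oplus0\big).$$
Let $e_1=(0,1)^{\otimes a}$ and $f_1=(0,1)^{\otimes b}$ lie in the first two summands, and let $e_2,e_3,f_2$ be an orthonormal basis of the third. With $v\wedge w=wv^\top-vw^\top$, define
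$$D_2=3\,e_1\wedge e_2+f_1\wedge f_2,\qquad D_3=3\,e_1\wedge e_2+4\,e_2\wedge e_3,$$
$$\psi(\theta)=\big(e^{\theta_3D_3}e^{\theta_2D_2}\chi(\theta_1)\big)\otimes r(\theta_1)\otimes r(\theta_2+\theta_3).$$
Each parameter acts, in order, through the exponential of a real antisymmetric matrix with spectrum in $i\mathbb Z$. In particular, the nonzero eigenvalues of $D_3$ are $\pm5i$. After complexifying and padding the dimension to a power of two, this is a periodic ansatz on qubits.

Since $\psi$ is a real unit vector, $|Ju|=|\partial_u\psi|$. The last two tensor factors then give
$$|Ju|^2\ge u_1^2+(u_2+u_3)^2.\tag{5}$$
Put $z=(0,1,-1)$ and $\tau=\sin\theta_1$. Along $z$ only the first factor moves, with derivative
$$e^{\theta_3D_3}(D_2-D_3)e^{\theta_2D_2}\chi=\frac{e^{\theta_3D_3}}{\sqrt2}\Big[-4\tau^a\sin(3\theta_2)\,e_3+\tau^b(\cos\theta_2\,f_2-\sin\theta_2\,f_1)\Big].\tag{6}$$
Thus $|Jz|\ge|\tau|^b/\sqrt2$ and $|\partial_z^2\rho|=\mathcal O(|\tau|^a)$ on the whole torus.

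**Upper Bound.** Let $|u|_\epsilon=1$, and write $u=tz+u'$ with $t=u_2$ and $u'=(u_1,0,u_2+u_3)$. Then $|t|\le\epsilon^{-1/2}$, and $|u'|\le1$ by (5). Also $|t|\,|Jz|\le|Ju|+|Ju'|=\mathcal O(1)$. Hence
$$t^2|\tau|^a=|t|^{2-a/b}\big(|t|\,|\tau|^b\big)^{a/b}=\mathcal O(\epsilon^{-1+a/(2b)}).$$
Since $|\partial_u^2\rho|=\mathcal O(t^2|\tau|^a+|t|+1)$, Lemma 1 gives $\alpha\le1-a/(2b)$.

**Lower Bound.** Take $\theta_2=\theta_3=0$ and $\tau=\epsilon^{1/(2b)}$. Let $\psi_*$ be the state there, and fix $\xi=e_3\otimes r(\theta_1)\otimes r(0)$.

None of $\chi,\chi',D_2\chi,D_3\chi$ has an $e_3$-component. So $\xi$ is orthogonal to $\psi_*$ and to all first derivatives of $\psi$ at this point. The point is therefore critical for the unit-norm observable $O=-|\psi_*\rangle\langle\xi|-|\xi\rangle\langle\psi_*|$. By (6),
$$\partial_z^2\mathcal L=-2\langle\xi|\partial_z^2\psi\rangle=12\sqrt2\,\epsilon^{a/(2b)},\qquad|z|_\epsilon^2=\tfrac52\epsilon .$$
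Thus $\alpha\ge1-a/(2b)$. □

## D PROOF OF RIGIDITY FOR PAULI CIRCUITS

### D.1 Tangent Vectors at Clifford Points

Commute all Clifford gates, including the state preparation, to the end of the circuit and absorb them into the observable. We may then assume $\psi=U_P|0\rangle$, where $U_j=e^{-i\theta_jG_j}\cdots e^{-i\theta_1G_1}$. Define
$$A_0=I,\qquad A_j=U_{j-1}^\dagger G_jU_{j-1},\qquad w_j=A_j|0\rangle .$$
Use the real inner product $(v,w)=\operatorname{Re}\langle v|w\rangle$, and put $K_{jk}=(w_j,w_k)$. Then $\partial_j\psi=-iU_Pw_j$ and $g_{jk}=K_{jk}-K_{0j}K_{0k}$.

At a Clifford point, each $A_j$ is a signed Pauli string, so each $w_j$ is a power of $i$ times a computational basis vector. Two such vectors are either equal up to sign or orthogonal for $(\cdot,\cdot)$.

Set $\omega(j,k)=1$ if $A_j$ and $A_k$ anticommute, and $\omega(j,k)=0$ otherwise. Say that $m$ *turns* $j$ if $m<j$ and $\omega(m,j)=1$. Adding $t$ to $\theta_m$ replaces $A_j$ by $e^{itA_m}A_je^{-itA_m}$ for $j>m$. Therefore
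$$A_j\mapsto e^{2itA_m}A_j\ \text{ if $m$ turns $j$},\qquad A_j\mapsto A_j\ \text{ otherwise}.\tag{7}$$
To *flip* $m$ is to take $t=\pi/4$. This gives another Clifford point and replaces each turned $w_j$ by the orthogonal vector $iA_mw_j$.

**Parity.** If $w_c=\pm iA_bw_a$, then $A_cA_bA_a|0\rangle=\pm i|0\rangle$. Pauli strings commute up to sign, so the relation holds for every permutation of $a,b,c$. The product must also be anti-Hermitian, which gives
$$w_c=\pm iA_bw_a\quad\Longrightarrow\quad\omega(a,b)+\omega(b,c)+\omega(a,c)\text{ is odd}.\tag{8}$$
In particular, the three indices are distinct.

**Gate Order.** Let $\mu(l)$ be the largest $h<l$ such that $G_h$ anticommutes with $G_l$. Put $\mu(l)=0$ if there is none, and $\mu(0)=0$. For $\max\{1,\mu(l)\}\le h<l$, we have $A_l=U_h^\dagger G_lU_h$ and $A_h=U_h^\dagger G_hU_h$. So at every Clifford point, $\mu(l)$ is the largest index that turns $l$, and no index does if $\mu(l)=0$.

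We may assume that $\mu$ is nondecreasing, by a reordering in the spirit of Cartier & Foata (1969). If $\mu(l+1)<\mu(l)$, then gates $l$ and $l+1$ commute. Swapping them only relabels the parameters, and makes the sequence $\mu$ lexicographically smaller. The process therefore terminates.

### D.2 An Alignment That No Gate Repairs

A *lock* at a Clifford point is a triple $(j,k,m)$ with $0\le j<k$ such that $w_j=\pm w_k$ and $m$ turns exactly one of $j,k$. Its *lost direction* is $y=iA_mw_k$. Since $\mu$ is nondecreasing, every lock has $1\le m\le\mu(k)<k$.

**Lemma 4.** *If $j<k$ and $K_{jk}$ is nonconstant, then some Clifford point has a lock $(j,k,m)$.*

*Proof.* After cancelling common gates in $A_jA_k$, each remaining rotation occurs once together with its inverse. So in each variable, $K_{jk}$ lies in the span of $1,\cos2\theta_m,\sin2\theta_m$. It is therefore determined by its values at Clifford points.

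Hence it takes different values at two Clifford points related by a flip of some $m$. These values lie in $\{0,\pm1\}$, so one is $\pm1$. At that point $m$ turns exactly one of $j,k$, since otherwise (7) would preserve $K_{jk}$. □

**Lemma 5.** *If $g$ is nonconstant, then some Clifford point has a lock whose lost direction is orthogonal to all of $w_0,\dots,w_P$.*

*Proof.* Locks exist by Lemma 4. Choose a Clifford point and a lock $(j,k,m)$ by the following priorities:

1. Minimize $k$.
2. Subject to that, maximize $m$.
3. Subject to both, maximize the first index $l$ with $w_l=\pm y$, where $l=\infty$ if there is none.

By Lemma 4 and the first priority, $K_{ab}$ is constant for all $a,b<k$. Suppose that $l$ is finite. Since $y\perp w_k$, we have $l\ne k$. There are three cases.

*Case 1: $l<k$.* We have $w_l=\pm iA_mw_j$. Sort the distinct indices $j,m,l$ as $a<b<c$, all less than $k$. Then $w_c=\pm iA_bw_a=\pm iA_aw_b$, so $K_{ac}=K_{bc}=0$.

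If $\omega(b,c)=1$, flipping $b$ changes $K_{ac}$ to $\pm1$. If $\omega(b,c)=0$, then (8) shows that $a$ turns exactly one of $b,c$, and flipping $a$ changes $K_{bc}$ to $\pm1$. Both contradict constancy.

*Case 2: $l>k$ and $\mu(l)>\mu(k)$.* Flip $m'=\mu(l)$. It turns no index $h\le k$, because $\mu(h)\le\mu(k)<m'$. So the lock and $y$ are unchanged. It does turn $l$, so the new $w_l$ is orthogonal to $y$.

Suppose the new $w_h$ equals $\pm y$ for some $h<l$. Then $m'$ turns $h$, and before the flip $w_l=\pm iA_{m'}w_h$. Since $\omega(m',h)=\omega(m',l)=1$, relation (8) gives $\omega(h,l)=1$. Thus $h$ turns $l$ although $h>\mu(l)$, which is impossible. The flip has therefore increased the first index in the third priority, a contradiction.

*Case 3: $l>k$ and $\mu(l)=\mu(k)$.* Since $\mu(l)<k<l$, we have $\omega(k,l)=0$. Applying (8) to $w_l=\pm iA_mw_k$ gives
$$\omega(m,k)+\omega(m,l)=1 .$$
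The index $\mu(k)$ turns both $k$ and $l$, so $m<\mu(k)$. By the second priority, $(j,k,\mu(k))$ is not a lock, so $\mu(k)$ also turns $j$. Hence $m<\mu(l)<j$, and $\omega(j,l)=0$.

Applying (8) to $w_l=\pm iA_mw_j$ now gives $\omega(m,j)+\omega(m,l)=1$. Thus $\omega(m,j)=\omega(m,k)$ with $m<j<k$, contrary to the definition of a lock.

So $l=\infty$, as required. □

### D.3 Proof of Theorem 3

**Nonconstant Metric.** Take the point $\theta_*$ and the lock from Lemma 5, and let $h\in\{j,k\}$ be the turned index. Then $y=\pm iA_mA_h|0\rangle$ with $iA_mA_h$ Hermitian, so $\langle0|y\rangle$ is real. Since $(w_0,y)=0$, it is zero.

Thus $y$ is a power of $i$ times a basis vector $|x\rangle$ with $x\ne0$. Some signed Pauli string $Q$ satisfies $iQ|0\rangle=y$: place $X$ on the support of $x$, replace one $X$ by $Y$ if needed, and choose the sign. Put $O=U_P(\theta_*)QU_P(\theta_*)^\dagger$, which is again a signed Pauli string.

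With $\xi(\theta)=iU_P^\dagger OU_P|0\rangle$, we have identically
$$\partial_l\mathcal L=2(\xi,w_l),\qquad(\xi,w_0)=0.$$
Since $\xi(\theta_*)=y$, Lemma 5 shows that $\theta_*$ is critical.

Write $w_k=\varsigma w_j$ at $\theta_*$, with $\varsigma=\pm1$. Put $u=\mathbf e_k-\varsigma\mathbf e_j$, where the $\mathbf e_l$ are coordinate vectors and $\mathbf e_0=0$. Then $Ju=0$ at $\theta_*$, and $\partial_u\mathcal L=2(\xi,w_k-\varsigma w_j)$ everywhere. At $\theta_*$, the vector $w_k-\varsigma w_j$ vanishes, and by (7) its $\theta_m$-derivative is $\pm2y$. Therefore
$$|\operatorname{Hess}\mathcal L(u,\mathbf e_m)|=4,\qquad|u|_\epsilon^2\le2\epsilon,\qquad|\mathbf e_m|_\epsilon^2\le1+\epsilon .$$

We also have $\partial_m^2\mathcal L(\theta_*)=0$. Indeed, $\mathcal L(\theta_*+t\mathbf e_m)=\langle0|e^{itA_m}Qe^{-itA_m}|0\rangle$ is either constant or a combination of $\cos2t$ and $\sin2t$, and its value and first derivative vanish at $t=0$.

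Replace $O$ by $-O$ if necessary so that $\operatorname{Hess}\mathcal L(u,u)\ge0$. This choice is independent of $\epsilon$, because $\theta_*$ is critical. The vectors $u$ and $\mathbf e_m$ are $g^{(\epsilon)}$-orthogonal: $Ju=0$, $m<k$, and $m\neq j$ because $w_j=\pm w_k$ forces $A_j$ and $A_k$ to commute. On their span the Hessian therefore has a Rayleigh quotient at least
$$\frac4{\sqrt{2\epsilon(1+\epsilon)}}\ge\frac2{\sqrt\epsilon}\qquad(\epsilon\le1).$$
Lemma 2 completes (ii).

**Constant Metric.** The Christoffel symbols vanish, and $\rho$ is invariant under translation by $\ker g$. At $\theta=0$, each column of $J$ is zero or a unit vector, and any two columns are orthogonal or equal up to sign. Choose $\operatorname{rank}g$ columns that form an orthonormal basis of $\operatorname{Im}J$.

Every $u$ is congruent modulo $\ker g$ to a vector $u'$ supported on the chosen indices, with $|u'|=|Ju|$. By the first inequality in (2),
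$$|\partial_u^2\mathcal L|=|\partial_{u'}^2\mathcal L|\le4\|O\|\operatorname{rank}(g)\,|Ju|^2 .$$
This proves (i). The last assertion of the theorem follows from Proposition 1. □

### D.4 Flat Circuits That Do Not Commute

Given any Pauli strings $G_1,\dots,G_P$, add $P$ ancillas in $|0\rangle$ and replace $G_j$ by $G_j\otimes X_j$, where $X_j$ acts on ancilla $j$. The commutation relations are unchanged. For $0\le j<k$, the ancilla operator $Z_k$ fixes the input, commutes with $A_j$, and anticommutes with $A_k$. Hence $K_{jk}=0$, and $g=I$ at every point.

## E DFS-QNG CONVERGENCE ANALYSIS

We prove Theorem 4. For $u$ supported on a stratum $\pi$, commutativity gives
$$\rho(\theta+tu)=e^{-itH}\rho(\theta)e^{itH},$$
where $H$ is a unitary conjugate of $\sum_{j\in\pi}u_jG_j$. In particular, $\|H\|\le\gamma_\pi|u|$.

**Upper Bound.** For every $t$, with $J$ and $|u|_\epsilon$ evaluated at $\theta$,
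$$\Big|\frac{d^2}{dt^2}\mathcal L(\theta+tu)\Big|\le2\|O\|\,\|H\|\,\big\|[H,\rho]\big\|_1\le4\|O\|\gamma_\pi|u|\,|Ju|\le\frac{2\|O\|\gamma_\pi}{\sqrt\epsilon}|u|_\epsilon^2.\tag{9}$$
The last step uses $2\sqrt\epsilon\,|u|\,|Ju|\le|u|_\epsilon^2$.

**Equality.** On $l$ qubits, use one Pauli rotation to prepare $\cos\phi\,|0\cdots0\rangle+\sin\phi\,|1\cdots1\rangle$. Follow it with the stratum $Z_1,\dots,Z_l$. For $O=X^{\otimes l}$, the energy is $\sin(2\phi)\cos(2\sum_j\theta_j)$.

Take $\sin2\phi=\sqrt{\epsilon/l}$, all $\theta_j=0$, and $u=(1,\dots,1)$ on the stratum. Then $|Ju|^2=l^2\sin^22\phi=l\epsilon$, so $|u|_\epsilon^2=2l\epsilon$. Also $|\partial_u^2\mathcal L|=4l^2\sqrt{\epsilon/l}$. The ratio is $2\sqrt{l/\epsilon}$, which completes (i).

**Dichotomy.** Suppose that $\ker g_\pi$ is a fixed subspace. Then $\rho$ is invariant along it, and by compactness $g_\pi$ is uniformly positive on its orthogonal complement in the stratum. Hence $\mathsf L_\pi$ is bounded.

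Otherwise, there is a fixed unit vector $u$ supported on $\pi$ such that $|Ju|$ vanishes at some points but not at all. For every small $\epsilon$, some point then has $|Ju|=\sqrt\epsilon$. The spectrum of $H$ does not depend on $\theta$. Let $\kappa>0$ be the least distance between its distinct eigenvalues. In an eigenbasis of $H$,
$$\|\partial_u^2\rho\|_1\ge\big|[H,[H,\rho]]\big|\ge\kappa\,\big|i[H,\rho]\big|=\kappa\sqrt\epsilon .$$
Since $|u|_\epsilon^2=2\epsilon$, we obtain $\mathsf L_\pi(\epsilon)\ge\kappa/(2\sqrt\epsilon)$. This proves (ii).

**Convergence Rate.** Apply Taylor's theorem and (9) with $u=-\eta\operatorname{grad}_\pi\mathcal L$ and the stated $\eta$. Each stratum update lowers the energy by at least $\frac\eta2|\operatorname{grad}_\pi\mathcal L|_\epsilon^2$. These decreases sum to at most $\Delta$. Dividing by $\eta T/2$ gives (iii). □
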